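# Compress the Model or Compress the Data: The Area Above the Final Loss Bounds What an Optimal Learner Must Store

Claude

*Autonomous unpublished manuscript*

## Abstract

How much information does a trained model need to hold? A widely used estimate is the area between the training curve and the final loss. Under the Chinchilla scaling law this area grows as $D^{1-\beta}$ in the dataset size $D$, which would explain why compute-optimal models generalize better with scale. We show that the estimate is false in general, and we identify the missing term. For any learner and any dataset, one polynomial-time procedure produces a code for a substitute model and a lossless code for the data, and a long first code forces a short second one. As a result, the size of the substitute is controlled by the area above the final loss, plus the amount by which an efficient compressor beats the learner's own prequential code. The argument uses no teacher, no additional data and no assumption on the entropy of the source. For compute-optimal training whose limiting loss cannot be beaten by efficient compression, it yields a model of size $O(D^{1-\beta})$ whose excess loss and expected generalization gap on fresh sequences are $O(D^{-\beta})$, up to factors depending on the length of one example.

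## 1 Introduction

A compute-optimal language model has a fixed number of parameters per training token, so counting parameters cannot show that its generalization gap vanishes. Finzi et al. (2025) propose to count information instead. Following Zhang et al. (2020), they estimate the information in a model by the area between its training curve and its final loss. A loss that decays as $D^{-\beta}$ gives an area of order $D^{1-\beta}$, from which they derive a gap of order $D^{-\beta/2}$. They suggest that the true rate is $D^{-\beta}$, small enough to hide inside the scaling law.

The estimate has not been a theorem. It takes the cost of coding the data and model together and subtracts the cost of coding the data given the model. This requires a lower bound on the second cost, whereas the final loss supplies an upper bound, as its proponents acknowledge. The subtraction also produces no code. Requential coding (Finzi et al., 2026; Qiu et al., 2026) does produce one, by training a student on samples from a teacher. Its length is a sum of teacher–student divergences, however, and a learner that does well on real data need not do well on a teacher's samples.

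Taking the data distribution itself as the teacher would not settle the matter. That distribution is unavailable, and the resulting length is the area above the *Shannon entropy*. This area is linear in $D$ whenever a constant share of the loss comes from structure that the learner cannot find. The estimate is useful because it ignores such structure, and a proof has to ignore it too.

We prove the estimate with one correction term. Our procedure rewrites the training set, replacing real examples by samples from the model being trained. Steering this process costs bits only when a lookahead statistic can tell real examples from generated ones. Run backward, the same statistic compresses the real examples. A model that is expensive to describe therefore yields an improved compressor for the training set. For a learner whose prequential code is hard to improve, little is left to pay beyond the area.

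The resulting tradeoff holds for every individual dataset (Theorem 3.4), and the area above the final loss enters it with coefficient one (Corollary 3.5). We then apply the same reasoning to the variance of the loss and obtain the generalization rate $D^{-\beta}$ for the substitute model (Section 4). Both the correction term and the substitution are necessary (Section 5).

## 2 Background

### 2.1 Learners and Codes

Examples lie in a finite set $\mathcal X=\{1,\dots,|\mathcal X|\}$ with $|\mathcal X|\ge2$. For a language model, an example is one training sequence. A *model* is a distribution $h$ on $\mathcal X$ whose probabilities are positive multiples of $1/Q$, for a fixed integer $Q$. Its loss satisfies
$$\ell(h,x)=-\log h(x)\in[0,\Delta],\qquad \Delta=\log Q .$$
The cumulative distribution function of $h$ cuts $\mathbb Z_Q=\{0,\dots,Q-1\}$ into intervals $I_h(x)$ of $Qh(x)$ integers. We write $h[u]$ for the example whose interval contains $u$, so a uniform $u$ gives a sample from $h$.

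A *learner* is any deterministic map $y\mapsto h_y$ from finite sequences over $\mathcal X\cup\{\bot\}$ to models. The blank $\bot$ marks a dropped example, and training randomness is fixed by a seed. The learner *skips blanks* if $h_y$ depends only on the subsequence of nonblank entries. We access it only through an oracle for the cumulative distribution function of $h_y$. For an autoregressive network on $T$ tokens with $b$-bit probabilities, $Q=2^{bT}$, and an oracle call is a training run followed by a forward pass. Running time means the expected number of steps and oracle calls.

Codes are binary and prefix-free, and their lengths $|\cdot|$ are measured in nats. Encoder and decoder have random access to a shared random string that is independent of the data. The encoder may also use private coins. Lossless codes never err. Constants in $O(\cdot)$ are universal unless subscripts say otherwise.

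### 2.2 The Prequential Estimate

The prequential length of a sequence (Dawid, 1984; Rissanen, 1984) is
$$\operatorname{Preq}(y)=\sum_{t:\,y_t\ne\bot}\ell(h_{y_{<t}},y_t).$$
Arithmetic coding transmits a dataset $x\in\mathcal X^D$ in $\operatorname{Preq}(x)+O(1)$ nats. For a random dataset $X$, the *loss curve* is $L_k=\mathbb E\,\ell(h_{X_{\le k}},X_{k+1})$. Its *area* is
$$\mathcal A=\sum_{k=0}^{D-1}(L_k-L_*),\qquad L_*=\min_{k<D}L_k .$$
When the curve decreases, $L_*$ is the final loss. The prequential estimate asserts that about $\mathcal A$ nats suffice to describe the trained model.

### 2.3 Chinchilla Scaling Laws

Hoffmann et al. (2022) fit the loss of a model with $N$ parameters by $E+AN^{-\alpha}+BD^{-\beta}$. We measure both data and loss per example, which only rescales $E$, $A$ and $B$. Minimizing the fit at fixed compute $ND$ gives
$$\alpha AN^{-\alpha}=\beta BD^{-\beta}.\tag{1}$$
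This balance is the only property of compute-optimal training that we use.

## 3 A Tradeoff Between Model Bits and Data Bits

We build Theorem 3.4 from three components: an identity satisfied by a rewriting process, a code for the rewritten dataset, and a code for the original one.

Fix a dataset $x\in\mathcal X^D$, a rational $p\in(0,1)$ and an integer $K\ge2$. Let $x^p$ be the random sequence that keeps each entry of $x$ independently with probability $p$ and blanks the rest. Fix also a *score*
$$\Phi:(\mathcal X\cup\{\bot\})^D\to[0,\Lambda],$$
available through an oracle to any requested precision. Lower scores are better. A typical choice of $\Phi(y)$ is a multiple of the loss of $h_y$ on a benchmark. We seek a cheaply described sequence $y$ that scores about as well as the real data $x^p$.

### 3.1 Rewriting the Training Set

We value a rewritten prefix by finishing the run on a random subsample of the remaining real data:
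$$U_t(y_{\le t})=\mathbb E\Big[\operatorname{Preq}(y_{\le t},x^p_{>t})-\operatorname{Preq}(y_{\le t})+(1-p)\,\Phi(y_{\le t},x^p_{>t})\Big].$$
This function depends on $x$ only through $x_{>t}$. Let $\hat U_t$ be its Monte Carlo estimate from polynomially many fresh subsamples, as specified in Appendix A.1. For $t=1,\dots,D$, put $h_t=h_{y_{<t}}$ and proceed as follows.

1. Form a list with $Z_0=x_t$ and $Z_j=h_t[u_{t,j}]$ for $1\le j<K$, where the $u_{t,j}$ are independent and uniform on $\mathbb Z_Q$.
2. Define a distribution on list positions by $q_t(j)\propto\exp(-\hat U_t(y_{<t},Z_j))$.
3. With probability $p$, call the step *active*, draw $J_t\sim q_t$ and set $y_t=Z_{J_t}$. Otherwise set $y_t=\bot$.

All the randomness here is shared, except for the draws of $J_t$. We track three totals:
$$C=\sum_{t\text{ active}}\log\big(Kq_t(J_t)\big),\qquad F=\sum_{t=1}^D\ell(h_t,x_t),\qquad G=\sum_{t=1}^D\log\big(Kq_t(0)\big).$$
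Here $C$ is the cost of steering, $F$ is the loss of the rewritten run on the real data, and $G$ measures how well the lookahead picks out the real example. The cost is paid only on active steps, while $G$ accumulates on all steps.

**Lemma 3.1.** *Up to an additive error of at most $2$,*
$$\mathbb E C+p\,\mathbb E[F-G]+(1-p)\,\mathbb E[\Phi(y)-\Phi(x^p)]=\mathbb E\operatorname{Preq}(x^p).$$

The proof is in Appendix A.1.

### 3.2 Coding the Model

Let $\mathcal I$ be the set of active steps with $J_t=0$. These are the real examples that the process retains. From the indices $J_t$ and the retained examples, a decoder recovers $y$ and $h_y$ in one pass of generating and training, without using $\Phi$. If $w$ is a code for the indices, we call $(w,x_{\mathcal I})$ a *description* and define
$$\operatorname{size}=|w|+|\mathcal I|\log K .$$
Writing out the retained examples gives a complete code for the model of length $|w|+|\mathcal I|\log|\mathcal X|+O(1)$. This is at most $\operatorname{size}+O(1)$ when $K\ge|\mathcal X|$. For smaller $K$, it is larger by a factor of at most $\log|\mathcal X|/\log K$.

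**Lemma 3.2.** *Let $\delta\in(0,1)$ and $K\ge(2D)^{1+1/\delta}$. In time $K^{O(1/\delta)}\operatorname{poly}(\Delta,\Lambda)$, the encoder can sample the process exactly, together with a code $w$ for its indices, so that*
$$\mathbb E\operatorname{size}\le(1+\delta)\,\mathbb E C+O(\delta^{-1}\log K).$$

The proof is in Appendix A.2.

### 3.3 Coding the Data

A decoder that knows $y$ and $x_{>t}$ can evaluate the lookahead at step $t$. It can therefore recover the dataset from last example to first, using the lookahead to sharpen each prediction of $h_t$.

**Lemma 3.3.** *In the setting of Lemma 3.2, there is a lossless code $z$ for $x$ with*
$$\mathbb E|z|\le\mathbb E\operatorname{size}+\mathbb E[F-G]+O(\Delta+\log K).$$
*Encoding and decoding obey the same time bound and use the oracles for the learner and for $\Phi$.*

The proof is in Appendix A.3.

### 3.4 The Area Bound

Eliminating $C$, $F$ and $G$ from the three lemmas gives the main result.

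**Theorem 3.4.** *Fix rational $p,\epsilon\in(0,1)$. There is an algorithm with running time polynomial in $D$, $K$, $\Delta$ and $\Lambda$ that has the following property. For every learner, every score $\Phi$, every $K\ge2$ and every dataset $x\in\mathcal X^D$, it outputs a description of a training sequence $y$ and a lossless code $z$ for $x$ such that*
$$(1-\epsilon)\,\mathbb E\operatorname{size}+\mathbb E[\Phi(y)-\Phi(x^p)]\le\frac{\mathbb E\operatorname{Preq}(x^p)-p\,\mathbb E|z|}{1-p}+O_{p,\epsilon}\big(\Delta+\log(DK)\big).$$
*Both outputs are decoded in polynomial time. Only the decoder of $z$ uses $\Phi$.*

*Proof.* Put $\delta=\epsilon(1-p)$. Increasing $K$ only increases the charge for retained examples, so we may raise it to $\lceil(2D)^{1+1/\delta}\rceil$ if it is smaller. Up to the stated error, Lemma 3.2 gives $\mathbb EC\ge(1-\delta)\,\mathbb E\operatorname{size}$, and Lemma 3.3 gives $\mathbb E[F-G]\ge\mathbb E|z|-\mathbb E\operatorname{size}$. Substitute both into Lemma 3.1 and divide by $1-p$. ∎

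No data distribution appears in the theorem. The familiar area emerges once the order of the examples is random.

**Corollary 3.5.** *Suppose that the learner skips blanks and that $X$ is exchangeable, for instance IID or a fixed dataset in random order. Then*
$$(1-\epsilon)\,\mathbb E\operatorname{size}+\underbrace{\mathbb E[\Phi(y)-\Phi(X^p)]}_{\text{change in score}}\le\underbrace{\mathcal A}_{\text{area}}+\frac p{1-p}\,\underbrace{\mathbb E[\operatorname{Preq}(X)-|z|]}_{\text{saving on the data}}+O_{p,\epsilon}\big(\Delta+\log(DK)\big).$$

*Proof.* Let $\nu\sim\operatorname{Bin}(D,p)$. By exchangeability, and because $L_k\ge L_*$,
$$\mathbb E\operatorname{Preq}(X^p)=\mathbb E\sum_{k<\nu}L_k\le\sum_{k<D}L_k-(1-p)DL_*=p\,\mathbb E\operatorname{Preq}(X)+(1-p)\mathcal A .$$
Now average Theorem 3.4 over $X$. ∎

At $p=1/2$, every nat by which the left side exceeds the area is a nat saved in compressing the training set, apart from the error term. Taking $p$ near one compares the substitute with a model trained on nearly all the data, and puts more weight on the saving.

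The score is side information for the decoder of $z$, so a very informative score can itself create a saving. In the next section we build the score from the training set and charge for it.

## 4 Implications for Generalization

Let $X_1,\dots,X_D$ be IID from an arbitrary distribution $P$. Write $R(h)=\mathbb E_{x\sim P}\,\ell(h,x)$ for the risk on a fresh example, and $\hat R(h)$ for the average loss on all $D$ training examples.

A short description alone gives a gap of order $\sqrt{\operatorname{size}/D}$. To remove the square root we need the loss of the substitute to stay close to the loss of one fixed model. If two good models disagreed substantially, their mixture would compress the data better than either. Disagreement can thus be charged to the saving as well.

**Theorem 4.1.** *Let $D$ be a multiple of $4$, and let the learner skip blanks. Let $L_0\ge\dots\ge L_{D-1}=L_*$ be upper bounds on its loss curve, with area $\mathcal A$. There is an algorithm that, given $K\ge2$, the dataset and the learner, runs in time $\operatorname{poly}(D,K,\Delta)$ and outputs a description of a model $h$ and a lossless code $z^*$ for the dataset. Both are decoded in polynomial time with the learner as the only oracle. Put*
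$$\mathcal S=\max\Big\{0,\ \sum_{k<D}L_k-\mathbb E|z^*|\Big\},\qquad\Gamma=\mathcal A+\mathcal S+\Delta+\log(DK).$$
*Then the following hold.*

1. *Size: $\mathbb E\operatorname{size}\le10\mathcal A+5\mathcal S+O(\Delta+\log(DK))$.*
2. *Risk: $\mathbb ER(h)\le L_*+O(\Delta\Gamma/D)$.*
3. *Gap: $\big|\mathbb E[R(h)-\hat R(h)]\big|=O(\Delta\Gamma/D)$, and $\mathbb E|R(h)-\hat R(h)|\le O(\Delta\Gamma/D)+\Delta/\sqrt D$.*
4. *Fidelity: the ordinary checkpoint $g_1=h_{X_{\le D/4}}$ satisfies $\mathbb E\,\mathbb E_{x\sim P}\big(\log h(x)-\log g_1(x)\big)^2=O(\Delta^2\Gamma/D)$.*

The proof is in Appendix A.4. If the $L_k$ are the actual losses and prequential coding is an optimal efficient compressor, then $\mathcal S$ disappears and all four conclusions depend only on the training curve. For scaling laws a much weaker hypothesis suffices: efficient compression should not beat the fitted asymptote.

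**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that the loss curve is at most $E+AN^{-\alpha}+B(k+1)^{-\beta}$, with $\alpha>0$ and $0<\beta<1$. Suppose also that $N$ satisfies (1) and that $\mathbb E|z^*|\ge DE$. Then*
$$\Gamma=O_{\alpha,\beta}\big(BD^{1-\beta}+\Delta+\log(DK)\big).$$
*In particular, take $K=D$ along a family of problems with $B,\Delta\le D^{o(1)}$. In expectation, the model then has a complete code of at most $D^{1-\beta+o(1)}$ nats, risk at most $E+D^{-\beta+o(1)}$, and generalization gap at most $D^{-\beta+o(1)}$.*

*Proof.* Use the assumed bounds as the $L_k$. Since $\sum_{k=1}^Dk^{-\beta}\le D^{1-\beta}/(1-\beta)$,
$$\mathcal A\le\frac{\beta}{1-\beta}BD^{1-\beta},\qquad\mathcal S\le ADN^{-\alpha}+\frac{B}{1-\beta}D^{1-\beta}.$$
By (1), $ADN^{-\alpha}=(\beta/\alpha)BD^{1-\beta}$. ∎

The proof shows where compute-optimality matters. An undersized model leaves a loss $AN^{-\alpha}$ on every example, which a better compressor could remove. The balance (1) makes this possible saving comparable to the area. The asymptote $E$ may lie far above the entropy of $P$.

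## 5 Why Each Term Is Needed

One family of sources shows what can go wrong. Let $\mathcal X=[M]\times\{0,1\}$ with $M\ge2$, and draw a table $\theta\in\{0,1\}^M$ uniformly. An example is $(i,\theta_i)$ with $i$ uniform. The *$\tau$-memorizer* stores its first $\tau$ examples and ignores the rest. It predicts $i$ uniformly. If $i$ is stored, it gives the first stored bit for $i$ probability $1-M^{-2}$, and otherwise it predicts a fair bit. We may take $Q=2M^3$. Expectations below include $\theta$, which decoders do not know.

**Proposition 5.1.**

1. *Let $2\le\tau<D$ and $M=\tau^2$. Then $\mathcal A\le1$, but every complete code for a model with $\mathbb ER(h)\le L_*+1/(5\tau)$ has expected length at least $\tau/4$.*
2. *Let $\tau=D=M^2\to\infty$. No lossless code improves on $\operatorname{Preq}$ by more than $2$ nats in expectation. Every complete code for a model with $\mathbb ER(h)\le L_*+o(1)$ has expected length at least $(1-o(1))\mathcal A$.*
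3. *Let $\tau=D\to\infty$ and $M=D^2$. Then $\mathcal A\le1$, and no lossless code saves more than $2$ nats in expectation. Nevertheless, the generalization gap of the trained model tends to $\log2$.*

The proof is in Appendix A.5. With $\tau=\lfloor D^{0.99}\rfloor$, the first part refutes the uncorrected estimate and shows that $\mathcal S$ cannot be removed from Theorem 4.1. The second part shows that the area must be paid even by an optimal learner. The third shows that a result at this generality has to concern a substitute, since the trained model can memorize without affecting its loss curve.

The third example also separates the two baselines from the introduction. Its area above the Shannon entropy $\log M$ is $(1-o(1))D\log2$, while its area above the final loss and its saving are both bounded.

## 6 Additional Related Work

**Description length from training curves.** Blier and Ollivier (2018), Voita and Titov (2020), Zhang et al. (2020) and Donoway et al. (2026) use prequential codes to measure what a network learns. Finzi et al. (2026) use the area as a heuristic for epiplexity. Yang et al. (2026) relate prequential regret to a parameter description length measured against the distribution of trained parameters that the algorithm induces. The closest construction is requential coding (Finzi et al., 2026; Qiu et al., 2026), and the idea of transmitting choices among self-generated examples is taken from there. We replace its teacher with lookahead on the training set. To our knowledge, the matching code for the data and the resulting tradeoff are new. At $p=1/2$, the right side of Theorem 3.4 is a computational analogue of predictive information (Bialek et al., 2001).

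**Learning and compression.** Schapire (1990) and Board and Pitt (1992) prove converses to Occam's razor for realizable classification. Kearns et al. (1994) raise the question for distribution learning, where Naor (1996) shows that hypothesis size need not be logarithmic in the inverse error. Theorem 4.1 gives a converse whose size is set by the loss curve. Lotfi et al. (2024) prove nonvacuous compression bounds for language models.

**Tools.** The lookahead is a soft form of rollout policy improvement (Bertsekas et al., 1997), and the summands of $G$ have the contrastive form of van den Oord et al. (2018). Lemma 3.2 uses channel simulation by rejection sampling (Harsha et al., 2010), with blocks of bounded divergence as in Barak et al. (2010). Lemma 3.3 uses bits-back coding (Hinton and van Camp, 1993; Townsend et al., 2019) with the coupled importance sampling of Ruan et al. (2021). Theorem 4.1 combines sample compression (Littlestone and Warmuth, 1986) with the known link between mixtures and fast rates (van Erven et al., 2015).

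## 7 Discussion

Up to constant factors, the area above the final loss bounds the information needed to match a learner's performance, provided that the learner is a good compressor. When the bound fails, our construction exhibits the better compressor. On the compute-optimal frontier this gives the exponents $1-\beta$ and $-\beta$ anticipated by Finzi et al. (2025), and the gap is measured on fresh sequences.

The results have several limitations. They hold in expectation and concern a substitute model. The encoder is polynomial but far too slow for practice. Corollary 4.2 assumes the scaling law and does not explain it. Sequence length enters through $\Delta$ and through the cost of retained examples. With polynomial list size, the bound on their number is informative only when $\Gamma/D$ is small compared with $\log K$, which we do not expect for present models with long contexts. Whether the structure of gradient training permits token-by-token selection, and so removes this dependence, remains open.

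## A Proofs

### A.1 The Rewriting Identity

Define $\hat U_t$ by averaging over $n=\lceil2DK(D\Delta+\Lambda)\rceil^2$ independent patterns of blanks, drawn afresh at each step. Round the result deterministically, by at most $1/(2D)$, so that $e^{-\hat U_t}$ is a positive rational with polynomially many bits. The averaged quantity lies in $[0,D\Delta+\Lambda]$, and the patterns are independent of the past and of the list. Hence
$$\eta_t:=\max_j\big|\hat U_t(y_{<t},Z_j)-U_t(y_{<t},Z_j)\big|\quad\text{satisfies}\quad\mathbb E\eta_t\le\frac{K(D\Delta+\Lambda)}{\sqrt n}+\frac1{2D}\le\frac1D .$$

*Proof of Lemma 3.1.* Conditioning on whether the subsample keeps $x_t$ gives
$$U_{t-1}(y_{<t})=p\big[\ell(h_t,x_t)+U_t(y_{<t},x_t)\big]+(1-p)\,U_t(y_{<t},\bot).\tag{2}$$
Let $a_t$ indicate an active step. Let $C_t$ and $G_t$ be the summands of $C$ and $G$, with $C_t=0$ when $a_t=0$. On an active step the normalizer of $q_t$ cancels, leaving
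$$C_t-G_t=\hat U_t(y_{<t},x_t)-\hat U_t(y_{\le t}).$$
On every step, therefore, the following holds up to an error of $2\eta_t$:
$$U_t(y_{\le t})=(1-a_t)\,U_t(y_{<t},\bot)+a_t\big[U_t(y_{<t},x_t)+G_t\big]-C_t .$$
The coin $a_t$ is independent of $(y_{<t},G_t)$. Taking expectations and using (2), we obtain, up to an error of $2/D$,
$$\mathbb EU_t(y_{\le t})=\mathbb EU_{t-1}(y_{<t})-p\,\mathbb E[\ell(h_t,x_t)-G_t]-\mathbb EC_t .$$
Sum over $t$. The endpoints are $U_0=\mathbb E\operatorname{Preq}(x^p)+(1-p)\mathbb E\Phi(x^p)$ and $U_D(y)=(1-p)\Phi(y)$. ∎

### A.2 The Code for the Model

*Proof of Lemma 3.2.* Condition on the shared randomness of the rewriting process, which fixes the $n\le D$ active steps. Their indices have a joint law $q$. The encoder can compute its conditional probabilities along any index sequence. Sampling from $q$ reproduces the process exactly, because $q_t$ does not depend on later randomness.

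As a reference distribution on $\{0,\dots,K-1\}$, take
$$\pi(j)=\Big(1-\frac1{2D}\Big)\frac1K+\frac1{2D}\mathbf 1[j=0]\ \ge\ \frac1{2K}.$$
Let $\rho_i$ be the likelihood ratio of $q$ to the product reference on the first $i$ indices, with $\rho_0=1$. Since $\pi(0)\ge1/(2D)$ and $(1-1/(2D))^D\ge1/2$,
$$\log\rho_n\le C-|\mathcal I|\log\frac K{2D}+\log2.\tag{3}$$

We send the indices in blocks. Fix an integer $H\ge2$. A block ends when its own likelihood ratio $r$ first reaches $H$, or when the indices run out. Thus $r\le2KH$.

To sample the next block, read independent candidate continuations from a fresh part of the shared string, each with IID entries of law $\pi$. Cut each candidate by the rule above, and accept it with probability $r/(2KH)$. The possible blocks form a complete prefix-free set. Each trial therefore succeeds with probability exactly $1/(2KH)$, and the first accepted block has the correct conditional law under $q$.

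Transmit the length of the block and the number of the successful trial. The latter is written as a unary quotient and a fixed-length remainder on division by $2KH$. This is a prefix-free code from which the indices can be recovered without knowing $x$. Since $K\ge2D$, the expected cost of a block, given the earlier blocks, is at most $\log H+c_0\log K$ for a universal $c_0\ge1$. Choose $H=\lceil K^{c_0/\delta}\rceil$, so that this cost is at most $(1+\delta)\log H$. The claimed running time follows.

Every block except possibly the last has $r\ge H$. The number of blocks is thus at most $1+\max_i\log\rho_i/\log H$. Also $\mathbb E_q[\rho_i/\rho_n]=1$ for each $i$, so Jensen's inequality gives
$$\mathbb E\max_i\log\rho_i\le\mathbb E\log\rho_n+\log(n+1).$$
Whether a block is started is determined by the earlier blocks. Summing their conditional costs yields
$$\mathbb E|w|\le(1+\delta)\,\mathbb E\log\rho_n+O(\delta^{-1}\log K).$$
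The hypothesis on $K$ says that $\log K\le(1+\delta)\log(K/(2D))$. Adding $\mathbb E|\mathcal I|\log K$ to both sides and applying (3) proves the lemma. ∎

### A.3 The Code for the Data

*Proof of Lemma 3.3.* The code has three parts. The first is $w$. The second is an arithmetic code for the retained examples in increasing order of $t$, with $x_t$ coded under $h_t$. Its length is $\sum_{t\in\mathcal I}\ell(h_t,x_t)+O(1)$. From these two parts the decoder reconstructs all of $y$.

**The third part.** This is an integer $s$, initially $0$, which we use as a stack. A *push* of $v\in\mathbb Z_M$ replaces $s$ by $sM+v$ and has cost $\log M$. A *pop* modulo $M$ returns $s\bmod M$, replaces $s$ by $\lfloor s/M\rfloor$, and has cost $-\log M$. For each $t\notin\mathcal I$, in increasing order, the encoder does the following with fresh shared randomness.

1. Pop $i$ modulo $K$. Pop an offset modulo $|I_{h_t}(x_t)|$, and let $u$ be the point of $I_{h_t}(x_t)$ at that offset.
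2. Draw independent uniform $r_0,\dots,r_{K-1}\in\mathbb Z_Q$. Working modulo $Q$, set $v=u-r_i$ and $Z'_j=h_t[v+r_j]$. In particular, $Z'_i=x_t$.
3. Using a fresh copy $\hat U'_t$ of the estimate, compute $q'(j)\propto\exp(-\hat U'_t(y_{<t},Z'_j))$. Put $n_j=\lceil DKq'(j)\rceil$ and $M=\sum_jn_j$. Cut $\mathbb Z_M$ into consecutive intervals of lengths $n_j$.
4. Pop an offset modulo $n_i$, and push the point of the $i$th interval at that offset as an element of $\mathbb Z_M$. Then push $v\in\mathbb Z_Q$.

**Decoding.** The decoder visits the steps $t\notin\mathcal I$ in decreasing order. At step $t$ it knows $y$ and $x_{>t}$, so it can evaluate $\hat U'_t$. It pops $v$ and rebuilds the list, the $n_j$ and $M$. It then pops modulo $M$, which reveals $i$ and the second offset. From $u=v+r_i$ it obtains $x_t$ and the first offset. Pushing back the three values popped by the encoder, in reverse order, restores the previous stack.

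**Net cost.** Condition on the entire rewriting process. Whatever values $i$ and $u$ take, the points $u-r_i+r_j$ for $j\ne i$ are independent and uniform. The list therefore consists of $x_t$ and $K-1$ independent samples from $h_t$. By symmetry of the positions, the conditional mean of $\log(Kq'(i))$ is
$$\bar G_t:=\mathbb E[G_t\mid y_{<t}]\le\log K .$$
Since $DK\le M\le(D+1)K$, the net cost of step $t$ is
$$c_t=\ell(h_t,x_t)-\log\frac{Kn_i}M\le\ell(h_t,x_t)-\log\big(Kq'(i)\big)+\frac1D .$$
Removing the conditioning and using $\sum_{t\in\mathcal I}\bar G_t\le|\mathcal I|\log K$, we get
$$\mathbb E\Big[\sum_{t\in\mathcal I}\ell(h_t,x_t)+\sum_{t\notin\mathcal I}c_t\Big]\le\mathbb E[F-G]+\mathbb E|\mathcal I|\log K+1.\tag{4}$$

**Length of the stack.** A pop from a nearly empty stack saves less than its nominal amount, so we must compare net cost with actual length. Let $b_k$ be the total cost of the first $k$ operations, out of $n\le5D$. An operation of cost $c$ changes $s+1$ to at most $(s+1)e^c+1$. By induction, the final stack satisfies
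$$\log(s+1)\le b_n+\log\sum_{k=0}^ne^{-b_k}.\tag{5}$$

Condition again on the rewriting process, and also on the earlier stack steps. The quantity $h_t(x_t)K\,\mathbb Eq'(i)$ is the probability of obtaining $x_t$ when all $K$ list entries are drawn from $h_t$ and one is selected with the same weights. It is therefore at most $1$. Since $n_i/M\le q'(i)+1/(DK)$, the conditional mean of $e^{-c_t}$ is at most $1+1/D$.

The three pops within a step have total cost at least $-\log(K\cdot Q\cdot DK)$. Consequently $\mathbb Ee^{-b_k}\le eQDK^2$ for every $k$. By Jensen's inequality, the last term in (5) has expectation $O(\Delta+\log K)$.

The stack always has $O(D(\Delta+\log K))$ bits, so a header giving its length fits within the same error. Adding $\mathbb E|w|$ to (4) completes the proof. ∎

### A.4 Generalization

We need two elementary lemmas. Write $Pf$ for the mean of $f$ under $P$, and $P_nf$ for its average over $n$ IID examples.

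**Lemma A.1.** *For each word $w$ in a prefix-free set, fix $\mathcal I_w\subseteq[n]$. Let $f_w:\mathcal X\to[-1,1]$ depend on the sample only through $X_{\mathcal I_w}$. For any choice of $w$, which may depend on the whole sample,*
$$\mathbb E|Pf_w-P_nf_w|\le\frac12\,\mathbb EPf_w^2+\frac2n\,\mathbb E\big[|w|+|\mathcal I_w|+1\big].$$

*Proof.* For fixed $w$, put $T_w=\sum_{i\notin\mathcal I_w}(f_w(X_i)-Pf_w)$. Condition on $X_{\mathcal I_w}$ and use $e^t\le1+t+t^2$ for $|t|\le1$. For either sign, this gives
$$\mathbb E\exp\big(\pm T_w/2-nPf_w^2/4\big)\le1 .$$
Sum over both signs and all $w$, with weights $e^{-|w|}/2$. By Kraft's inequality the sum has mean at most $1$. Keep only the chosen $w$ and the favorable sign, and apply Jensen's inequality to get
$$\mathbb E|T_w|/2\le n\,\mathbb EPf_w^2/4+\mathbb E|w|+\log2 .$$
The examples omitted from $T_w$ contribute at most $2|\mathcal I_w|$. ∎

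**Lemma A.2.** *There is a universal $c>0$ such that, for $a_1,a_2,a_3\in[0,\Delta]$ with mean $\bar a$ and range $r=\max_ia_i-\min_ia_i$,*
$$\bar a+\log\Big(\frac13\sum_ie^{-a_i}\Big)\ge\frac{c\,r^2}{\Delta}.$$

*Proof.* The numbers $t_i=\bar a-a_i$ sum to zero, and the largest is at least $r/3$. Apply $e^t\ge1+t+t^2/2$ to the largest and $e^t\ge1+t$ to the others. This shows that $\frac13\sum_ie^{t_i}\ge1+r^2/54$. The same average is also at least $e^{r/3}/3$. Its logarithm is therefore at least a constant times $\min(r^2,r)$. Finally, $r\le\Delta$ and $\Delta\ge\log2$. ∎

*Proof of Theorem 4.1.* Split the dataset into halves $V$ and $W$, each of size $m=D/2$. Apply Theorem 3.4 to $V$ with $p=\epsilon=1/2$ and
$$\Phi(y)=\frac14\sum_{x\in W}\ell(h_y,x).$$
This gives an index code $w$, a model $h=h_y$, and a code $z$ for $V$ given $W$. Let $g_1$ and $g_2$ be the models trained separately on the two halves of $V$, and put $\bar h=(h+g_1+g_2)/3$. Consider three lossless codes for the dataset:

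- (a) Send $W$ prequentially, then send $z$.
- (b) Send $V$ prequentially, then $w$, then $W$ under $h$.
- (c) Send $V$ prequentially, then $w$, then $W$ under $\bar h$.

In (b) and (c), the decoder already has the retained examples. The cumulative distribution function of $\bar h$ is the average of three available ones, so arithmetic coding applies. Let $z^*$ be the shortest of the three codes, preceded by a two-bit tag.

Each code has expected length at least $\sum_{k<D}L_k-\mathcal S-O(1)$. Its prequential part has expected length at most $\sum_{k<m}L_k+O(1)$. In each case, then,
$$\mathbb E[\text{length of the remainder}]\ge mL_*-\mathcal S-O(1).\tag{6}$$
Monotonicity of the $L_k$ also gives
$$L_k-L_*\le\frac{\mathcal A}{k+1}.\tag{7}$$

**Size.** Put $\sigma=\mathbb E\operatorname{size}$ and $\xi=\mathbb E\sum_{x\in W}\ell(h,x)-mL_*$. For $\nu\sim\operatorname{Bin}(m,1/2)$ we have $\mathbb E[1/(\nu+1)]\le2/(m+1)$. By (7) and the independence of $V$ and $W$,
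$$\mathbb E\Phi(V^{p})\le\frac{mL_*+2\mathcal A}4 .$$
Moreover, $2\,\mathbb E\operatorname{Preq}(V^{p})\le mL_*+2\mathcal A$. Insert these bounds, and (6) for code (a), into Theorem 3.4. The result is
$$2\sigma+\xi\le10\mathcal A+4\mathcal S+O\big(\Delta+\log(DK)\big).$$
For code (b), (6) gives $\sigma+\xi\ge-\mathcal S-O(1)$. Subtracting proves part 1. Since $\sigma\ge0$, we also have $\xi\le O(\Gamma)$.

**Fidelity.** Write $\ell_g=\ell(g,\cdot)$. By (7) and the bound on $\xi$, each of $h,g_1,g_2$ has expected total loss on $W$ at most $mL_*+O(\Gamma)$. By (6) for code (c), the mixture has expected total loss at least $mL_*-O(\Gamma)$. Applying Lemma A.2 at each example gives
$$\mathbb E\sum_{x\in W}\Big[(\ell_h-\ell_{g_1})^2(x)+(\ell_{g_1}-\ell_{g_2})^2(x)\Big]=O(\Delta\Gamma).\tag{8}$$

Condition on $V$ and the shared randomness. Apply Lemma A.1 to the sample $W$, with empty sets $\mathcal I_w$ and $f_w=(\ell_h-\ell_{g_1})^2/\Delta^2$. Since $f_w^2\le f_w$, it gives $\mathbb EPf_w\le2\,\mathbb EP_mf_w+O(\Gamma/D)$. Together with (8), this proves part 4.

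**Risk and gap.** The models $g_1$ and $g_2$ are independent of each other and of $W$. By (8), some fixed realization $g$ of $g_2$ satisfies $\mathbb EP(\ell_{g_1}-\ell_g)^2=O(\Delta\Gamma/D)$. Part 4 and the triangle inequality then give
$$\mathbb EP(\ell_h-\ell_g)^2=O(\Delta^2\Gamma/D).$$

Apply Lemma A.1 twice to $f_w=(\ell_h-\ell_g)/\Delta$. The first application is on $W$, conditioned as before. The second is on all $D$ examples, conditioned only on the shared randomness, with $\mathcal I_w$ the retained set. This is valid because $w$ determines $\mathcal I$, and $(w,X_{\mathcal I})$ determines $h$. In both cases,
$$\mathbb E\big|(P-P_n)(\ell_h-\ell_g)\big|=O(\Delta\Gamma/D).$$
Because $g$ is fixed, $(P-P_n)\ell_g$ has mean zero and expected absolute value at most $\Delta/\sqrt n$. The first application thus gives $\mathbb ER(h)\le L_*+\xi/m+O(\Delta\Gamma/D)$, which is part 2. The second gives part 3. ∎

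### A.5 The Examples

*Proof of Proposition 5.1.* Put $\gamma=\log(2-2M^{-2})$. The loss curve of the $\tau$-memorizer is
$$L_k=\log(2M)-\gamma\Big[1-(1-1/M)^{\min(k,\tau)}\Big].$$

We first bound the length of any complete code $\omega$ for a model $h$. By Jensen's inequality,
$$R(h)\ge\log M-\frac1M\sum_i\log h(\theta_i\mid i).$$
Kraft's inequality and the uniformity of $\theta$ give $\mathbb E\big[e^{-|\omega|}\prod_ih(\theta_i\mid i)\big]\le2^{-M}$. A second application of Jensen's inequality yields
$$\mathbb E|\omega|\ge M\big(\log(2M)-\mathbb ER(h)\big).\tag{9}$$

Next, with $\theta$ averaged out, the dataset has entropy $\sum_{k<D}[\log M+(1-1/M)^k\log2]$. When $\tau=D$, the expected prequential length exceeds this entropy by at most $-D\log(1-M^{-2})$. This is at most $2$ when $D\le M^2$, which proves the claims about lossless codes in parts 2 and 3.

For part 1, at most $\tau$ terms of the area are nonzero, and each is at most $\gamma\tau/M$. Hence $\mathcal A\le1$. Since $\tau\ge2$, we have $\gamma\ge0.6$ and
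$$1-(1-1/M)^\tau\ge\frac1\tau-\frac1{2\tau^2}\ge\frac3{4\tau}.$$
So $\log(2M)-L_*\ge0.45/\tau$, and (9) gives $\mathbb E|\omega|\ge\tau/4$.

For part 2, summing a geometric series gives $\mathcal A\le M\log2$. Also $L_*=\log M+o(1)$, so (9) gives $\mathbb E|\omega|\ge(1-o(1))M\log2$.

For part 3, $\mathcal A\le\gamma D^2/M\le1$. Every training index is stored, so the trained model has $\hat R=\log(2M)-\gamma$. At most $D$ indices are stored, so $R\ge\log(2M)-\gamma/D$, and clearly $R\le\log(2M)$. The gap therefore tends to $\log2$. ∎
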